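# Arbitrarily small skewness can invalidate the one-sample center-outward Wilcoxon test in five or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sample Wilcoxon test based on center-outward ranks of a symmetrized sample is distribution-free under central symmetry. Its behavior without symmetry is studied here. For a positive density, the test statistic tends to zero at exactly one hypothesized location, the center-outward pseudomedian. A linear representation of the statistic is derived under regularity conditions, which are verified for the standard normal density with a smooth, compactly supported skewing function. For these densities and a random grid with sufficiently many radii, skewness of size $\varepsilon$ changes the asymptotic level at the pseudomedian by $O(\varepsilon^2)$ in dimensions two and three, and by $O(\varepsilon)$ in dimension four. From dimension five on, no grid protects the level. For every sequence of grids there are distributions, arbitrarily close to the normal one, under which every location is rejected with probability tending to one along a subsequence of sample sizes.

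**Keywords:** center-outward ranks, multivariate one-sample location test, pseudomedian, skewness, optimal assignment

## 1 Introduction

The Wilcoxon signed-rank test is exact for symmetric data, but it is routinely applied to data that are only roughly symmetric. For univariate observations this practice is well understood. The statistic is essentially a U-statistic, so it is asymptotically normal also under asymmetry (Hoeffding, 1948). The tested location is the pseudomedian, that is, the median of $(X_1+X_2)/2$ (Hodges and Lehmann, 1963; Høyland, 1965). A small skewness causes only a small error in the asymptotic level.

Several notions of ranks are available for multivariate data, see Oja and Randles (2004). The center-outward (c-o) ranks of Chernozhukov et al. (2017) and Hallin et al. (2021) are obtained by an optimal assignment of the sample to a grid. They give distribution-free and efficient tests in two-sample and regression problems (Deb et al., 2021; Hallin et al., 2023). One-sample tests were constructed by Huang and Sen (2023) and by Hlubinka and Hudecová (2025). The limit distributions in these papers concern the null hypothesis and contiguous alternatives.

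Hlubinka and Hudecová (2025, Section 4.2) also asked what happens when central symmetry fails. They noted that it is unclear which location is then being tested, and their bivariate simulations suggested that the level tolerates a mild skewness. This paper addresses both points for their Wilcoxon statistic.

* For a positive density, only one location can be accepted in large samples. We call it the c-o pseudomedian (Proposition 1).
* Under regularity conditions, the statistic has a linear representation with an explicit error bound (Proposition 3). The conditions are verified for two classes of distributions, one consisting of skewed normal densities. For these classes and a random grid with sufficiently many radii, the level is robust to small skewness if $d\le4$, and the statistic is asymptotically normal if $d\le3$ (Proposition 5).
* The main result is that this robustness is lost for $d\ge5$, whatever grids are used (Proposition 7). We construct a finite-dimensional family of distributions with pseudomedian zero through the standard normal law, or through any other sufficiently regular law with pseudomedian zero. The probability of rejecting zero, averaged over the family, tends to one. Hence, for almost every member, there is no location at which the test keeps its level.

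The work closest to the positive result is that of Kono (2026), on root-$n$ limits for functionals of empirical transport maps on bounded convex domains, and of González-Sanz et al. (2026), on empirical transport potentials. Linearizing the Monge–Ampère equation is standard in this area, see also Manole et al. (2023). The additional step needed for an assignment to a discrete grid is Proposition 2.

The empirical transport cost is known to have a bias that can be of order $n^{-2/d}$ (Manole and Niles-Weed, 2024). This suggests the critical dimension, but it does not give Proposition 7. The test statistic is a derivative of the cost, it is exactly unbiased under symmetry, and a grid might be designed to cancel its bias. We exclude such a cancellation by proving a quantitative strict convexity of the assignment value that holds for every grid.

Section 2 introduces the test. Section 3 defines the pseudomedian and derives the representation. Section 4 treats the level, first for $d\le4$ and then for $d\ge5$.

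## 2 Preliminaries

Let $d\ge2$. Let $U_d$ be the law of $\rho\omega$, where $\rho$ is uniform on $[0,1]$ and $\omega$ is independent of $\rho$ and uniform on the unit sphere. The open ball with center $m$ and radius $r$ is $B(m,r)$, and $B_r=B(0,r)$. The letters $K$ and $c$ denote positive constants that may change from line to line and depend neither on $n$ nor on the grid.

An absolutely continuous random vector $Y$ has the law of $Q(U)$, where $U\sim U_d$ and $Q=\nabla\psi$ for a convex function $\psi$ on $B_1$, unique up to a constant. Put $\varphi(y)=\sup_{u\in B_1}\{y\cdot u-\psi(u)\}$. The c-o distribution function is $F=\nabla\varphi$, and $F(Q(U))=U$ a.s. If $Y$ is symmetric about zero, then $\psi$ and $\varphi$ are even. We call $F$ Lipschitz if $\varphi$ has a Lipschitz gradient on all of $\mathbb R^d$.

These facts and the following stability property are due to McCann (1995).

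**(S)** If a sequence of couplings with cyclically monotone supports has weakly convergent marginals, then each of its weak limit points has a cyclically monotone support. If the marginals converge to the law of $Y$ and to $U_d$, then the couplings converge to the law of $(Y,F(Y))$.

A *grid* consists of points $\pm g_1,\dots,\pm g_n\in B_1$, which may depend on $n$ and may be repeated. The only standing assumption is that their empirical distribution $\mu_n$ converges weakly to $U_d$. Random grids are independent of the data and are handled by conditioning. Define

$$C_n(x_1,\dots,x_n)=\max\ \frac1n\sum_{i=1}^n x_i\cdot(\pm g_{\pi(i)}),\tag{1}$$

where the maximum is over all permutations $\pi$ and all signs. The function $C_n$ is convex. For almost all arguments, the grid point $F_n(x_i)$ assigned to $x_i$ is unique, and $\nabla_{x_i}C_n=F_n(x_i)/n$. By Birkhoff's theorem on doubly stochastic matrices, the pairs $\pm(x_i,F_n(x_i))$ also form an optimal assignment of the $2n$ points $\pm x_i$ to the grid. In particular, they are cyclically monotone.

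Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ with density $p$, and put

$$T_n(\theta)=\frac1n\sum_{i=1}^nF_n(X_i-\theta),\qquad T_n=T_n(0),$$

where the assignment is computed from the points $X_i-\theta$. The symmetrized Wilcoxon test of Hlubinka and Hudecová (2025) rejects the location $\theta$ if $3dn|T_n(\theta)|^2$ exceeds the $1-\alpha$ quantile of $\chi^2_d$.

Write

$$p=s\,(1+a),\qquad s(x)=\tfrac12\{p(x)+p(-x)\},$$

where the *skewing function* $a$ is odd and $|a|\le1$, as in Azzalini and Capitanio (2014). From now on $F,Q,\varphi,\psi$ refer to the symmetric density $s$. Let $\eta_i$ be independent fair signs, independent of the sample, and set

$$Y_i=\eta_iX_i,\qquad U_i=F(Y_i),\qquad G_i=F_n(Y_i)=\eta_iF_n(X_i).$$

The $Y_i$ are a sample from $s$. Given this sample, the $\eta_i$ are independent with means $a(Y_i)$. Thus

$$T_n=\frac1n\sum_{i=1}^n\{\eta_i-a(Y_i)\}G_i+\frac1n\sum_{i=1}^na(Y_i)G_i.\tag{2}$$

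The first term has second moment at most $1/n$ in every dimension. The second term vanishes under symmetry and is the subject of this paper.

## 3 The test statistic without symmetry

### 3.1 Center-outward pseudomedian

Let $F_\theta$ be the c-o distribution function of $\eta(X-\theta)$, where $X\sim P$ and $\eta$ is an independent fair sign. Put $\tau(\theta)=\mathsf E F_\theta(X-\theta)$. A zero of $\tau$ is called a *c-o pseudomedian* of $P$.

**Proposition 1.** *For every $\theta$, $T_n(\theta)\to\tau(\theta)$ a.s. A c-o pseudomedian $\theta$ always exists. It is the only one if the laws of $X-\theta$ and $\theta-X$ are not mutually singular, in particular if $p>0$.*

*Proof.* Consider the empirical law of the $2n$ triples $\pm(1,X_i-\theta,F_n(X_i-\theta))$. By (S), it converges a.s. to the law of $(\eta,Y,F_\theta(Y))$, where $Y=\eta(X-\theta)$. This gives the first claim. The same argument shows that $\tau$ is continuous.

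Let $|\theta_k|\to\infty$ and $\theta_k/|\theta_k|\to e$. Apply (S) to the vectors $\eta(X-\theta_k)/|\theta_k|$ and $\eta F_{\theta_k}(X-\theta_k)$. In a limit they become $-\eta e$ and $U\sim U_d$, and monotonicity forces $-\eta\,e\cdot U=|e\cdot U|$. So $e\cdot\tau(\theta_k)\to-\mathsf E|e\cdot U|$. Hence $\theta\cdot\tau(\theta)<0$ on a large sphere, and $\tau$ has a zero by Brouwer's theorem.

Let $\theta\ne\theta'$ be two zeros, with potentials $\psi_\theta$ and $\psi_{\theta'}$. Put $f=\psi_\theta-\psi_{\theta'}$, $U=F_\theta(X-\theta)$ and $U'=F_{\theta'}(X-\theta')$. The variables

$$(X-\theta)\cdot(U-U')-\psi_\theta(U)+\psi_\theta(U'),\qquad (X-\theta')\cdot(U'-U)-\psi_{\theta'}(U')+\psi_{\theta'}(U)$$

are nonnegative, and their sum is $(\theta'-\theta)\cdot(U-U')-f(U)+f(U')$. Thus $f(U)-f(U')$ is bounded above. Since $f$ is even, $f(U)$ and $f(U')$ have the same law. Truncating both at $\pm k$ and letting $k\to\infty$ shows that their difference has mean zero.

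Both displayed variables therefore vanish a.s., which implies $U=U'$ a.s. It follows that $\nabla f(U)=\theta'-\theta$, while $\nabla f(-U)=\theta-\theta'$. So the function $\nabla f\circ F_\theta$ separates the laws of $X-\theta$ and $\theta-X$. ∎

Every point other than a pseudomedian is thus rejected with probability tending to one. By translation, it remains to study $T_n=T_n(0)$.

### 3.2 Linear representation

The accuracy of the grid is measured by

$$r_n=\mathsf E\,\frac1n\sum_{i=1}^n\{\varphi(Y_i)+\psi(G_i)-Y_i\cdot G_i\}.\tag{3}$$

The summands are nonnegative. Since $\psi$ is even, the optimal assignment minimizes their sum. We use two regularity conditions.

**(R1)** $F$ is Lipschitz, with constant $L$. The density $s$ satisfies the Poincaré inequality $\operatorname{var}f(Y)\le K\,\mathsf E|\nabla f(Y)|^2$ for Lipschitz $f$.

**(R2)** For each coordinate vector $e_j$ there is a decomposition

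$$a\,e_j=(\nabla\xi_j)\circ F+V_j\qquad s\text{-a.e.}$$

Here $\xi_j$ is an even function such that $K\psi+\xi_j$ and $K\psi-\xi_j$ are convex on $B_1$. The field $V_j$ is bounded and Lipschitz on $\mathbb R^d$, and $\operatorname{div}(sV_j)=0$ in the sense of distributions.

The function $\xi=(\xi_1,\dots,\xi_d)^\top$ is then Lipschitz. We normalize it by $\int\xi\,dU_d=0$.

Under (R1), the $i$th summand in (3) is at least $|G_i-U_i|^2/(2L)$. To see this, insert $y=Y_i+(G_i-U_i)/L$ in $\psi(G_i)\ge G_i\cdot y-\varphi(y)$. This yields the usual stability bound (cf. Manole et al., 2024)

$$\mathsf E\,\frac1n\sum_{i=1}^n|G_i-U_i|^2\le2Lr_n.\tag{4}$$

A direct use of (4) bounds the contribution of $V_j$ only by $Kr_n^{1/2}$, which is too large. The next proposition improves this bound.

**Proposition 2.** *Assume (R1). If $V$ is bounded and Lipschitz and $\operatorname{div}(sV)=0$, then*

$$\Delta=\frac1n\sum_{i=1}^nV(Y_i)\cdot(G_i-U_i)\quad\text{satisfies}\quad\mathsf E|\Delta|\le K(r_n/n)^{1/3}.$$

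*Proof.* Let $R=C_n(Y_1,\dots,Y_n)-n^{-1}\sum_i\varphi(Y_i)$. Then $\nabla_iR=(G_i-U_i)/n$, so (4) gives

$$\delta^2:=\sum_i\mathsf E|\nabla_iR|^2\le2Lr_n/n.$$

The flow of $V$ preserves the density $s$. For a function $f$ of the sample, let $f^t$ be its value after all points have been moved by this flow for time $t$.

Let $R=\sum_SR_S$, $S\subset\{1,\dots,n\}$, be the Hoeffding decomposition, and put $\delta_S^2=\sum_{i\in S}\mathsf E|\nabla_iR_S|^2$. For fixed $i$, the functions $\nabla_iR_S$ with $S\ni i$ are orthogonal, because two such sets differ in an index other than $i$. Hence $\sum_S\delta_S^2=\delta^2$.

Let $\|\cdot\|$ be the $L_2$ norm. The Poincaré inequality in each variable $i\in S$ gives $|S|\,\|R_S\|^2\le K\delta_S^2$. Integration along the flow gives $\|R_S^t-R_S\|\le K|t|\,|S|^{1/2}\delta_S$. Since also $\|R_S^t-R_S\|\le2\|R_S\|$, multiplying the two bounds yields

$$\|R_S^t-R_S\|^2\le K|t|\,\delta_S^2.$$

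The flow acts on each point separately and preserves its law, so the $R_S^t$ are the Hoeffding components of $R^t$. Summing over $S$, we get

$$\|R^t-R\|^2\le K|t|\,\delta^2.$$

The flow moves $y$ to $y+tV(y)+O(t^2)$. Convexity of $C_n$ and the Lipschitz property of $F$ therefore give $R^t-R\ge t\Delta-Kt^2$ for both signs of $t$. Thus, for $t>0$,

$$\mathsf E|\Delta|\le\frac{\|R^t-R\|+\|R^{-t}-R\|}{t}+Kt\le K\left(\frac{\delta}{\sqrt t}+t\right).$$

Take $t=\delta^{2/3}$. ∎

**Proposition 3.** *Under (R1) and (R2), for every $n$ and every grid,*

$$\mathsf E\left|T_n-\frac1n\sum_{i=1}^n\{F(X_i)-\xi(F(X_i))\}-\int\xi\,d\mu_n\right|\le K\{r_n+(r_n/n)^{1/3}\}.$$

*Proof.* Convexity of $K\psi\pm\xi_j$ and the identity $\nabla\psi(U_i)=Y_i$ imply

$$|\xi_j(G_i)-\xi_j(U_i)-\nabla\xi_j(U_i)\cdot(G_i-U_i)|\le K\{\varphi(Y_i)+\psi(G_i)-Y_i\cdot G_i\}.$$

As $\xi$ is even, $n^{-1}\sum_i\xi(G_i)=\int\xi\,d\mu_n$. Together with Proposition 2 for the fields $V_j$, this gives

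$$\mathsf E\left|\frac1n\sum_i\{a(Y_i)(G_i-U_i)+\xi(U_i)\}-\int\xi\,d\mu_n\right|\le K\{r_n+(r_n/n)^{1/3}\}.\tag{5}$$

By (4) and conditional independence, replacing $G_i$ by $U_i$ in the first term of (2) changes it by at most $(2Lr_n/n)^{1/2}$ in $L_2$. This is within the asserted bound. Finally, $\eta_iU_i=F(X_i)$ and $\xi(U_i)=\xi(F(X_i))$. ∎

**Remark 1.** Proposition 3 does not require $\tau(0)=0$. If both $r_n$ and $\int\xi\,d\mu_n$ are $o(n^{-1/2})$, it shows that $\sqrt n\{T_n-\tau(0)\}$ is asymptotically normal also under a fixed alternative.

The singularity of $U_d$ at the origin has to be taken into account when verifying (R2).

**Proposition 4.** *Conditions (R1) and (R2) hold in each of the following cases.*

*(a) The density $s$ is standard normal, and $a$ is smooth with compact support.*

*(b) The functions $\psi$ and $a\circ Q$ are smooth on the closed unit ball, $D^2\psi$ is positive definite there, and $Q(u)=u$ and $a(Q(u))=0$ near the origin.*

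*Proof.* (a) Write $y=r\omega$ and $M(r)=\mathrm P(|Y|\le r)$, so that $M'(r)=cr^{d-1}e^{-r^2/2}$. The map $F(y)=M(r)\omega$ is Lipschitz, and the Gaussian Poincaré inequality completes (R1).

For $\zeta=\xi_j\circ F$, the field $W=(\nabla\xi_j)\circ F$ equals $(\partial_r\zeta/M')\,\omega+\nabla_\omega\zeta/M$. The equation $\operatorname{div}(sW)=\operatorname{div}(sae_j)$ reads

$$\partial_r^2\zeta+\frac{M'}{rM}\Delta_\omega\zeta=M'b,\qquad b=\partial_ja-y_ja.$$

The function $b$ is even, smooth and compactly supported, and $\mathsf Eb(Y)=0$. Expand it in an orthonormal basis of even spherical harmonics. The corresponding eigenvalues $\lambda$ of $-\Delta_\omega$ are either $0$ or at least $2d$. Consider one coefficient $\hat b(r)$ and put $A=\sup|\hat b|$. The numbers $A$ decay faster than any power of $\lambda$. We construct a solution of $z''-\lambda M'z/(rM)=M'\hat b$ such that

$$|z|\le ArM,\qquad|z'|\le(1+\lambda)A\min(M,1-M),\qquad|z''|\le(1+\lambda)AM'.\tag{6}$$

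For $\lambda=0$, integrate twice from zero and use $\mathsf Eb(Y)=0$. For $\lambda\ge2d$, solve the equation on $[1/k,k]$ with $z(1/k)=z'(k)=0$. Since

$$(rM)''-\lambda M'=(d+1-\lambda-r^2)M'\le-M',$$

the maximum principle gives the first bound in (6). The equation then gives the third bound, and hence $|z'|\le(1+\lambda)A(1-M)$. Let $k\to\infty$ along a subsequence. The first and third bounds force $z'(0+)=0$, which completes (6).

By (6), $|z'/M'|\le K(1+\lambda)A\min(r,1/r)$. We also have $|M''/M'|\le d/r+r$ and $rM'/M\le d$. It follows that $z'/M'$ and $z/M$ vanish at zero and are bounded and Lipschitz, with constants $K(1+\lambda)A$. Summing over the harmonics gives an even solution $\zeta$, of class $C^2$ off the origin, for which $W$ is bounded and Lipschitz. Put $V_j=ae_j-W$.

The bounded matrix $DW=D^2\xi_j\,(D^2\psi)^{-1}$ has bounded eigenvalues, so $\pm D^2\xi_j\le KD^2\psi$ off the origin. By continuity, $K\psi\pm\xi_j$ are convex on $B_1$.

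(b) Uniform convexity of $\psi$ makes $F$ Lipschitz. By part (a), $U_d$ is a Lipschitz image of the normal law, and hence so is $s$. Both therefore satisfy the Poincaré inequality. The Lax–Milgram theorem gives a unique centered $\xi_j$ in the Sobolev space $H^1(U_d)$ such that

$$\int\nabla f^\top(D^2\psi)^{-1}\{\nabla\xi_j-(a\circ Q)e_j\}\,dU_d=0\qquad\text{for all Lipschitz }f.\tag{7}$$

It is even by uniqueness. By elliptic regularity for the conormal problem, it is smooth on the closed ball except possibly at the origin.

Near the origin the equation is $\partial_\rho^2\xi_j+\rho^{-2}\Delta_\omega\xi_j=0$. Radial test functions in (7) show that the spherical mean of $\xi_j$ is constant there. The other harmonic coefficients are multiples of $\rho^\gamma$ with $\gamma(\gamma-1)=\lambda\ge2d$. Finite energy excludes the negative root, so $\gamma>2$.

Hence $D^2\xi_j$ is bounded and $K\psi\pm\xi_j$ are convex. The field $V_j=ae_j-(\nabla\xi_j)\circ F$ is Lipschitz on the support of $s$, so it has a bounded Lipschitz extension. Taking $f=f_0\circ Q$ in (7), with $f_0$ smooth, gives $\operatorname{div}(sV_j)=0$. ∎

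### 3.3 Relation to the univariate test

For $d=1$, let $F_X$ be the ordinary distribution function of $X$. Then $F(x)=F_X(x)-F_X(-x)$, and $\tau(\theta)=\mathrm P(X_1+X_2>2\theta)-1/2$. The c-o pseudomedian is thus the usual pseudomedian. The equation $\xi'\circ F=a$ gives $\xi(F(x))=F_X(x)+F_X(-x)$ up to a constant. The summand in Proposition 3 then becomes $-2F_X(-X_i)$ up to a constant, which is Hoeffding's projection of the signed-rank statistic.

## 4 Level of the test

### 4.1 Dimensions two to four

Consider the grid called (R2\*) by Hlubinka and Hudecová (2025). Here $n=n_Rn_S$ and $g_j=\rho_j\omega_j$. Each radius $k/(n_R+1)$, $k=1,\dots,n_R$, is used $n_S$ times, and the directions $\omega_j$ are independent and uniform. Probabilities in this subsection include the randomness of the grid.

**Proposition 5.** *Let $s$ and $a$ be as in Proposition 4, with $\mathsf E\,a(Y)F(Y)=0$. Let the data have density $s(1+\varepsilon a)$, $0\le\varepsilon<1$, so that the c-o pseudomedian is zero. Use the grid (R2\*) with $n_R/(\sqrt n\log n)\to\infty$, and let $\beta_n(\varepsilon)$ be the probability of rejecting zero.*

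*(i) If $d\in\{2,3\}$, then $\sqrt n\,T_n$ converges in distribution to $\mathsf N_d(0,I_d/(3d)+\varepsilon^2\Xi)$. Here, with $U=F(Y)$ and with $\xi$ given by (R2) for $a$,*

$$\Xi=\operatorname{var}\{a(Y)U-\xi(U)\}-\mathsf E\{a(Y)^2UU^\top\}+\mathsf E\operatorname{var}\{\xi(U)\mid|U|\}.$$

*In particular, $\lim_n\beta_n(\varepsilon)=\alpha+O(\varepsilon^2)$.*

*(ii) If $d=4$, then $\limsup_n|\beta_n(\varepsilon)-\alpha|\le K\varepsilon$, with $K$ independent of $\varepsilon$.*

*(iii) If $d\ge5$, then $T_n=O_P(n^{-2/d})$.*

*Proof.* Let $w_n$ be the expected squared $L_2$-Wasserstein distance between the standard normal law and its empirical measure of size $n$. It is known that $w_n\le K(\log n)^2/n$ for $d=2$ (Ledoux, 2017) and $w_n\le Kn^{-2/d}$ for $d\ge3$ (Ledoux and Zhu, 2021).

We have $\varphi(y)+\psi(g)-y\cdot g\le L|y-Q(g)|^2/2$. In both cases of Proposition 4, $Q(\rho\omega)$ is a Lipschitz function of $q(\rho)\omega$, where $q=M^{-1}$. So $\mathsf Er_n$ is at most $K$ times the expected squared Wasserstein distance between a normal sample and the points $q(\rho_j)\omega_j$.

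Replace the ordered radii $\rho_j$ by independent uniform order statistics. This turns the points $q(\rho_j)\omega_j$ into a second normal sample. Since $q(\rho)^2\le K\log\{2/(1-\rho)\}$, the squared Wasserstein distance between the empirical law of the $q(\rho_j)$ and the law with distribution function $M$ is at most $K(\log n)/n_R$. For the new radii, the corresponding expected squared distance is at most $w_n$. The triangle inequality gives

$$\mathsf Er_n\le K\{w_n+(\log n)/n_R\}.$$

This is $o(n^{-1/2})$ for $d\le3$ and $O(n^{-2/d})$ for $d\ge4$.

By (2), $\sqrt nT_n=N_n+\varepsilon Z_n$, where

$$N_n=n^{-1/2}\sum_i\{\eta_i-\varepsilon a(Y_i)\}G_i,\qquad Z_n=n^{-1/2}\sum_ia(Y_i)G_i.$$

Given the $Y_i$ and the grid, $N_n$ is a normalized sum of bounded independent terms. By (4), its conditional law converges in probability to $\mathsf N_d(0,I_d/(3d)-\varepsilon^2\mathsf E\{a^2UU^\top\})$.

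The law of $Z_n$ does not depend on $\varepsilon$. By (5) and Jensen's inequality,

$$Z_n=n^{-1/2}\sum_i\{a(Y_i)U_i-\xi(U_i)\}+n^{-1/2}\sum_j\xi(g_j)+E_n,$$

where $\mathsf E|E_n|=o(1)$ for $d\le3$ and $\mathsf E|E_n|=O(n^{1/2-2/d})$ for $d\ge4$. The two sums are independent, and the first is centered. Since $\xi$ is Lipschitz and centered, the second has mean $O(\sqrt n/n_R)=o(1)$. It is asymptotically normal with variance $\mathsf E\operatorname{var}\{\xi(U)\mid|U|\}$. This proves (i) and (iii).

For $d=4$, $\mathsf E|Z_n|$ is bounded. The normal probability of a ball is a Lipschitz function of the mean and of the variance matrix, as long as the latter stays nondegenerate. Conditioning on the $Y_i$ and the grid therefore gives (ii) for $\varepsilon\le1/2$. For larger $\varepsilon$ the claim is trivial. ∎

### 4.2 Dimensions five and more

We first study two nearby observations $m+z$ and $m-z$. If $w$ is the difference of their assigned grid points, then optimality requires $z\cdot w\ge0$. The next proposition says that, for every grid, $z$ and $w$ are nearly orthogonal sufficiently often. A slight deformation of the sample then makes it profitable to swap the two grid points.

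Fix points $y_3,\dots,y_n$ and put

$$H(m,z)=nC_n(m+z,m-z,y_3,\dots,y_n),\qquad f(m)=H(m,0).$$

Let $w(m,z)$ be the grid point assigned to $m+z$ minus the one assigned to $m-z$, with ties broken by a fixed rule. For $\delta\in(0,1]$, define

$$\gamma(m,z)=\bigl(\delta|z|\,|w(m,z)|-z\cdot w(m,z)\bigr)_+,\qquad\Gamma(m,r)=\operatorname*{av}_{z\in B_r}\gamma(m,z),$$

where $\operatorname{av}$ denotes the average with respect to Lebesgue measure.

**Proposition 6.** *Let $\mathcal D$ be an open ball, let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $\mathcal D$, and let $\beta>0$. There is $\kappa\in(0,1)$, depending only on $d,\delta,\mathcal D,\chi,\beta$, with the following property. For every $n\ge2$, every grid and all $y_3,\dots,y_n$ such that $\int f\,\Delta\chi\ge\beta$,*

$$\int_{\mathcal D}\Gamma(m,R)\,dm\ge\kappa^{d+2}R^2,\qquad R=\kappa n^{-1/d}.$$

*Proof.* Put

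$$N(m,z)=H(m,z)-f(m),\qquad D(m,z)=f(m+z)+f(m-z)-2f(m),\qquad w_0(m)=w(m,0).$$

The function $N(m,\cdot)$ is even and convex, vanishes at zero, and has subgradient $w(m,z)$ at $z$. In particular, $N(m,z)\le z\cdot w(m,z)$.

The function $f$ is convex and 2-Lipschitz. Hence the integral of $D(\cdot,re_j)$ over any line parallel to $e_j$ is at most $4r^2$. The maximum $\hat D(m,r)$ of $D(m,z)$ over $|z|\le r$ is at most $\sum_jD(m,\sqrt d\,re_j)$. Therefore

$$\int_{\mathcal D}\hat D(m,r)\,dm\le Kr^2.\tag{8}$$

*Step 1: an exchange inequality.* We can write

$$H(m,z)=\max\{m\cdot(u_1+u_2)+z\cdot(u_1-u_2)+v(u_1,u_2)\}.$$

The maximum is over $u_1=\pm g_j$ and $u_2=\pm g_k$ with $j\ne k$. The number $v(u_1,u_2)$ is the best total value for $y_3,\dots,y_n$ on the remaining indices.

Take two such pairs, with indices $(j,k)$ and $(j',k')$. After possibly interchanging $u_1'$ and $u_2'$, the mixed pairs are admissible and

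$$v(u_1,u_2)+v(u_1',u_2')\le v(u_1,u_2')+v(u_1',u_2).\tag{9}$$

This is the classical exchange property of assignments (see Murota, 2003). If the pairs share an index, arrange that $j=j'$ or $k=k'$, and (9) is an equality. Otherwise, superpose the two optimal matchings of $y_3,\dots,y_n$. The alternating path that starts at $j$ ends at $j'$ or $k'$, say at $j'$. Exchanging the matchings along this path preserves their total value and proves (9).

We claim that

$$\max\{|z\cdot w_0(m)|,\tfrac12D(m,z)\}\le N(m,z)\le|z\cdot w_0(m)|+\tfrac12D(m,2z).\tag{10}$$

For the first lower bound, use the optimal pair for $f(m)$ in either order. For the second, apply (9) to the optimal pairs for $f(m+z)$ and $f(m-z)$. This gives $f(m+z)+f(m-z)\le2H(m,z)$.

For the upper bound, let $(u_1,u_2)$ be the selected pair for $H(m,z)$ and $(u_1',u_2')$ the one for $f(m)$, ordered as in (9). Use $(u_1,u_2')$ at $m+2z$ and $(u_1',u_2)$ at $m-2z$. Then

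$$f(m+2z)+f(m-2z)\ge H(m,z)+f(m)+z\cdot w(m,z)-2|z\cdot w_0(m)|.$$

Since $z\cdot w(m,z)\ge N(m,z)$, (10) follows.

*Step 2: comparison of directions.* For every unit vector $e$ and every $r>0$,

$$\operatorname*{av}_{x\in B_{\delta r/8}}N(m,x)\le N(m,re)+(8/\delta)^d\,\Gamma(m,r).\tag{11}$$

Indeed, let $|x|\le\delta r/8$ and $z=re/2\pm x$. Then $|z|<r$ and $|re-2z|\le\delta|z|$. With $w=w(m,z)$, convexity gives

$$N(m,re)\ge N(m,z)+w\cdot z+w\cdot(re-2z)\ge N(m,z)-\gamma(m,z).$$

By evenness and convexity, $2N(m,x)\le N(m,re/2+x)+N(m,re/2-x)$. Averaging over $x$ proves (11).

Suppose now that the assertion fails for some small $\kappa$. The constants $K$ below do not depend on $\kappa$.

*Step 3: $w_0$ is small.* For $r=\kappa R$ we have $\int_{\mathcal D}\Gamma(m,r)\,dm\le\kappa^{-d}\int_{\mathcal D}\Gamma(m,R)\,dm\le r^2$. Apply (10) and (11) with $e$ orthogonal to $w_0(m)$. This gives $r|w_0(m)|\le K\{\hat D(m,2r)+\Gamma(m,r)\}$. By (8),

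$$\int_{\mathcal D}|w_0|\le K\kappa R.\tag{12}$$

*Step 4: $f$ has a nearly flat direction.* Fix a smooth probability density supported in $B_4$ and positive on the closure of $B_3$. Let $f_R$ be the convolution of $f$ with this density rescaled by $R$. Let $\lambda(m)$ be the smallest eigenvalue of the Hessian $\nabla^2f_R(m)$.

If $(u_1,u_2)$ is the selected pair for $f(m)$, then $u_1+u_2=2u_2+w_0(m)$ is a subgradient of $f$ at $m$. The convex function $x\mapsto f(m+x)-f(m)-(u_1+u_2)\cdot x$ lies between $0$ and $D(m,x)$. Its gradient on $B_{4R}$ is therefore bounded by $\hat D(m,5R)/R$, and

$$|\nabla f_R(m)-2u_2|\le\hat D(m,5R)/R+|w_0(m)|.$$

By (8) and (12), the right-hand side has integral at most $KR$ over $\mathcal D$. Let $E\subset\mathcal D$ be the set where it is at most $\kappa^{-2/3}R$. Then $\mathcal D\setminus E$ has volume at most $K\kappa^{2/3}$, and $\nabla f_R(E)$ is covered by $2n$ balls of radius $\kappa^{1/3}n^{-1/d}$. The area formula for gradients of convex functions gives

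$$\int_E\det\nabla^2f_R\le K\kappa^{d/3},\qquad\int_{\mathcal D}\det\nabla^2f_R\le\operatorname{vol}(B_2).$$

Since $\lambda\le(\det\nabla^2f_R)^{1/d}$, Hölder's inequality on $E$ and on $\mathcal D\setminus E$ yields

$$\int_{\mathcal D}\lambda\le K\{\kappa^{1/3}+\kappa^{(2/3)(1-1/d)}\}\le K\kappa^{1/3}.\tag{13}$$

*Step 5: contradiction.* Let $m_0$ be in the support of $\chi$, so that $B(m_0,R)\subset\mathcal D$ for small $\kappa$. Let $e$ be a unit eigenvector belonging to $\lambda(m_0)$. By (10) and (11),

$$\operatorname*{av}_{x\in B_{\delta R/8}}D(m,x)\le2R|w_0(m)|+D(m,2Re)+K\Gamma(m,R).\tag{14}$$

The distributional derivative $\partial_e^2f$ is a nonnegative measure, and

$$\operatorname*{av}_{m\in B(m_0,R)}D(m,2Re)\le KR^{2-d}\,(\partial_e^2f)\bigl(B(m_0,3R)\bigr)\le KR^2\lambda(m_0).$$

Average (14) over $m\in B(m_0,R)$, multiply by $\chi(m_0)$, and integrate over $m_0$. On the left, move the differences and averages from $f$ to $\chi$. Taylor's formula shows that the result is

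$$\frac{(\delta R/8)^2}{d+2}\left\{\int f\,\Delta\chi+O(R)\right\}.$$

The error is uniform, because $f$ is 2-Lipschitz and constants do not contribute. On the right, use (12), (13) and the assumed bound on $\Gamma$. Since $R\le\kappa$, we obtain $\beta\le K\kappa^{1/3}$. This is false for small $\kappa$. ∎

We now define the perturbations. Assume that $P$ satisfies the following condition.

**(A)** $P$ has finite second moments, $\tau(0)=0$ and $\sup|a|<1$. The map $F$ is Lipschitz. Near some point $y_0$ with $F(y_0)\ne0$, it is continuously differentiable with an invertible derivative.

The standard normal law and $U_d$ both satisfy (A).

Choose unit vectors $h_1,\dots,h_{2d-1}$, any $d$ of which are linearly independent. Choose a smooth odd function $\ell$ such that

$$\int\ell(e_1\cdot u)\,(e_1\cdot u)\,dU_d(u)=0,\qquad\ell'(h_k\cdot F(y_0))\ne0\quad\text{for all }k.\tag{15}$$

For example, $\ell(x)=x^3-cx$ with a suitable $c$ works, after moving $y_0$ slightly if necessary. For small $t,v\in\mathbb R^{2d-1}$, put

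$$\Theta_t(x)=x+\sum_kt_k\,\ell(h_k\cdot F(x))\,h_k,\qquad p_v=p+s\sum_kv_k\,\ell(h_k\cdot F).$$

Let $P_{t,v}$ be the law of $\Theta_t(X)$ when $X$ has density $p_v$. The parameter $t$ deforms the symmetric part of the distribution, and $v$ adds skewness. If $P$ is symmetric, then so is $P_{t,0}$.

The map $\Theta_t$ differs from the identity by a function whose supremum and Lipschitz constant are $O(|t|)$. Hence $P_{t,v}$ is absolutely continuous, and $P_{t,v}\to P$ in total variation as $(t,v)\to0$.

**Proposition 7.** *Let $d\ge5$ and assume (A). For every sufficiently small open cube $I\subset\mathbb R^{2d-1}$ centered at the origin, each $P_{t,v}$ with $t,v\in I$ has zero as its only c-o pseudomedian. For every sequence of grids,*

$$\int_I\int_I\mathrm P_{t,v}\left(|T_n|\le\frac{n^{-2/d}}{(\log n)^2}\right)dt\,dv\longrightarrow0.\tag{16}$$

*Consequently, there is a subsequence of sample sizes along which, for almost every $(t,v)\in I\times I$ and every $\theta\in\mathbb R^d$, the test rejects $\theta$ with $P_{t,v}$-probability tending to one.*

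*Proof. Step 1: the pseudomedian.* The symmetrization of $P_{t,v}$ is the law of $Q_t(U)$, $U\sim U_d$, where

$$Q_t(u)=Q(u)+\sum_kt_k\,\ell(h_k\cdot u)\,h_k.$$

As $F$ is Lipschitz, $\psi$ is uniformly convex. Therefore $Q_t$ is the gradient of a uniformly convex function for small $t$. Its inverse $F_t$ is the c-o distribution function of the symmetrization.

The skewing function of $P_{t,v}$ is $a_v\circ F_t$, where $a_v(u)=a(Q(u))+\sum_kv_k\ell(h_k\cdot u)$. Spherical symmetry and (15) give $\mathsf E\,\ell(h_k\cdot U)U=0$, so $\mathsf E\,a_v(U)U=0$. Thus zero is a pseudomedian. Since $|a_v|<1$ for small $v$, it is unique by Proposition 1.

*Step 2: strict convexity of the assignment value.* Let $U_1,U_2,\dots$ be independent with law $U_d$. The function

$$\hat C(t)=C_n(Q_t(U_1),\dots,Q_t(U_n))$$

is convex in $t$. Fix $t\in I$ and $r>0$ such that all the points $t\pm re_k$ lie in $I$, and set

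$$S(t,r)=\sum_{k=1}^{2d-1}\{\hat C(t+re_k)+\hat C(t-re_k)-2\hat C(t)\}.$$

We show that, for some $c=c(t,r)>0$,

$$\mathrm P\{S(t,r)\ge c\,n^{-2/d}/\log n\}\to1.\tag{17}$$

Write $Y_i=Q_t(U_i)$ and let $G_i$ be the assigned grid points. Choose a small ball $\mathcal D$ around $\Theta_t(y_0)$. By (A) and (15), we may assume that the following hold on a neighborhood of its closure:

* the density of $Y_i$ is bounded above and away from zero;
* $F_t$ is continuously differentiable with a positive definite derivative;
* none of the functions $\ell'(h_k\cdot F_t)$ vanishes.

For nonzero vectors $x$ and $w$, at most $2d-2$ of the $h_k$ are orthogonal to one of them. By compactness, $\max_k|h_k\cdot x|\,|h_k\cdot w|\ge c|x||w|$. Apply this with $x=DF_t(m)z$. It follows that there is $\delta\in(0,1]$ such that

$$r\max_k\bigl|\ell(h_k\cdot F_t(m+z))-\ell(h_k\cdot F_t(m-z))\bigr|\,|h_k\cdot w|\ge2\delta|z||w|\tag{18}$$

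for all $m\in\mathcal D$, all $w$ and all sufficiently small $z$.

Fix a nonzero $\chi$ as in Proposition 6 and put $\beta=\int\chi\operatorname{div}F_t>0$. Define $f$ from $Y_3,\dots,Y_n$. For a fixed $m\in\mathcal D$, (S) shows that the optimal coupling of the points $\pm m,\pm m,\pm Y_3,\dots,\pm Y_n$ with the grid converges a.s. to the law of $(Y,F_t(Y))$.

Any limit point $u$ of the grid points assigned to $m$ therefore satisfies $(u-F_t(y))\cdot(m-y)\ge0$ for all $y\in\mathcal D$. By continuity of $F_t$, this forces $u=F_t(m)$. Dominated convergence gives

$$\int f\,\Delta\chi=-\int\nabla f\cdot\nabla\chi\to-2\int F_t\cdot\nabla\chi=2\beta\qquad\text{a.s.}$$

So Proposition 6 applies with probability tending to one. Let $R=\kappa n^{-1/d}$ be the radius it provides.

For $i<j$, put $m=(Y_i+Y_j)/2$, $z=(Y_i-Y_j)/2$, $w=G_i-G_j$ and $\gamma_{ij}=(\delta|z||w|-z\cdot w)_+$. Call the pair *close* if $m\in\mathcal D$ and $|z|<R$. Conditioning on the other $n-2$ points and using Proposition 6, we get for large $n$

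$$\mathsf E\sum_{\text{close}}\gamma_{ij}\ge c\,n^2R^{d+2}\ge c\,n^{1-2/d}.\tag{19}$$

Swapping $G_i$ and $G_j$ changes the objective of (1) at the parameter $t\pm re_k$ by

$$-\frac1n\bigl[2z\cdot w\pm r\{\ell(h_k\cdot U_i)-\ell(h_k\cdot U_j)\}\,h_k\cdot w\bigr].$$

For a close pair with $\gamma_{ij}>0$, (18) shows that this change is at least $2\gamma_{ij}/n$ for some $k$ and some sign. Swaps of disjoint pairs can be combined. Without any swaps, the objectives at $t+re_k$ and $t-re_k$ add up to $2\hat C(t)$. Hence $S(t,r)\ge(2/n)\sum\gamma_{ij}$, where the sum is over any family of disjoint close pairs.

The number of close pairs containing a given point is dominated by a binomial variable with bounded mean. So, except on an event of probability $O(n^{-3})$, no point belongs to more than $\log n$ close pairs. The close pairs can then be divided greedily into at most $2\log n$ families of disjoint pairs. Since $\sum_{\text{close}}\gamma_{ij}\le n^2$, the exceptional event is negligible in (19). Thus

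$$\mathsf ES(t,r)\ge c\,n^{-2/d}/\log n.$$

The function $C_n$ is $(1/n)$-Lipschitz in each point. The Efron–Stein inequality, used for transport costs by del Barrio and Loubes (2019), gives $\operatorname{var}S(t,r)\le K/n$. For $d\ge5$ we have $n^{-1/2}=o(n^{-2/d}/\log n)$, so (17) follows from Chebyshev's inequality.

*Step 3: the slope is rarely small.* Write $G_i(t)$ for the grid point assigned to $Q_t(U_i)$. The vector $J(t)$ with coordinates

$$J_k(t)=\frac1n\sum_i\ell(h_k\cdot U_i)\,h_k\cdot G_i(t)$$

is a subgradient of $\hat C$ at $t$. Put $b_n=n^{-2/d}(\log n)^{-3/2}$ and $A_n=\{t\in I:\max_k|J_k(t)|\le b_n\}$. The set $A_n$ is contained in the convex set

$$A_n'=\{t\in I:\hat C(t)\le\inf\nolimits_I\hat C+Kb_n\}.$$

Fix $\epsilon>0$. A convex subset of $I$ with volume at least $\epsilon$ contains a ball whose radius depends only on $\epsilon$ and $I$. It therefore contains all the points $t\pm re_k$ for some $t$ from a finite set, where this set and $r>0$ depend only on $\epsilon$ and $I$. If $A_n'$ contains these points, then $S(t,r)\le Kb_n$. By (17), this has probability tending to zero. So the volume of $A_n$ tends to zero in probability.

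*Step 4: conclusion.* A sample from $P_{t,v}$ can be written as $X_i=\eta_iQ_t(U_i)$, where the signs are conditionally independent with means $a_v(U_i)$. By (2),

$$\mathsf E|T_n-\bar T(t,v)|^2\le\frac1n,\qquad\bar T(t,v)=\frac1n\sum_ia_v(U_i)\,G_i(t).$$

The function $h_k\cdot\bar T(t,v)$ is affine in $v_k$ with slope $J_k(t)$. Put $b_n'=n^{-2/d}(\log n)^{-2}$. For $t\notin A_n$, the set of $v\in I$ with $|\bar T(t,v)|\le2b_n'$ therefore has volume at most $Kb_n'/b_n$. By Fubini's theorem and Chebyshev's inequality, the integral in (16) is at most

$$K\left\{\mathsf E\operatorname{vol}(A_n)+\frac{b_n'}{b_n}+\frac1{n(b_n')^2}\right\}\longrightarrow0.$$

Along a subsequence, the integrand in (16) tends to zero almost everywhere. Since $\sqrt n\,b_n'\to\infty$, the location zero is then rejected with probability tending to one. Every other location is rejected by Proposition 1. ∎

**Remark 2.** The contrast between Propositions 5 and 7 is caused by the dimension and not by a lack of regularity. Take $P=U_d$ and a function $\ell$ that vanishes near zero. Then every $P_{t,v}$ belongs to case (b) of Proposition 4. With the grids of Proposition 5, the level in this family is robust to small $v$ for $d\le4$, while (16) holds for $d\ge5$. Proposition 5(iii) also shows that the exponent $2/d$ in (16) is sharp.

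**Remark 3.** Proposition 7 applies to any bounded sequence of critical values, including the exact ones under symmetry. Propositions 1–3, 6 and 7 also hold for the Wilcoxon test with random signs of Hlubinka and Hudecová (2025), provided that its $n$ grid points sum to zero. Up to a factor tending to one, its statistic is $n^{-1/2}\sum_i\eta_iG_i$, where the $Y_i$ are assigned without the signs in (1). The proofs are the same.

**Remark 4.** The lower bound for $\sqrt n|T_n|$ in (16) grows slowly, so the loss of level need not be visible in moderate samples. Proposition 7 also does not say which individual members of the family are exceptional for a given sequence of grids. The limit law for $d=4$, the verification of (R1) and (R2) for the skew normal law used in the simulations of Hlubinka and Hudecová (2025), and the behavior of their sign statistic under skewness are not settled here.
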